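# SHARP INTERIOR-POINT SENSITIVITY BOUNDS FOR DEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldırım and Todd measure the sensitivity of a linear program by the largest perturbation that one Newton step from a strictly feasible primal-dual point can absorb. We study this bound as the duality gap tends to zero, for right-hand side directions along which the optimal partition locally persists. Let $k$ of the $n$ variables be positive in some optimal solution, let $\gamma$ be the parameter of the wide neighborhood, and put $K=k+n(1-\gamma)/\gamma$. We improve the known ratio to the symmetrized bound to $2/(1+\sqrt K)$, which is best possible when $k\ge3$ and $\gamma\le n/(n+1)$. For $k\ge3$ we also find the exact worst-case ratio to the true two-sided optimal partition range. Iterates on two weighted paths guarantee fractions of that range arbitrarily close to $1/(r-1)$ and $1/(2d+1)$, respectively. Here $r\ge2$ is the rank of the $k$ columns and $d$ is the dimension of the primal optimal set. No affine update rule guarantees a larger fraction in terms of $r$ alone or of $d$ alone.

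**Key words.** sensitivity analysis, degeneracy, optimal partition, interior-point methods, leverage scores

**AMS subject classifications.** 90C31, 90C51, 90C05

**1. Introduction.** Sensitivity analysis asks how far the data of an optimization problem can move before the structure of its solution changes. A degenerate linear program (LP) may have many optimal bases, each giving a different answer. Adler and Monteiro [1] and Jansen, de Jong, Roos and Terlaky [6] removed this ambiguity by asking instead when the optimal partition changes. Finding that range takes two auxiliary LPs per direction, so cheaper estimates, such as those of Monteiro and Mehrotra [12], are of interest.

Yıldırım and Todd [15] proposed an estimate that costs one interior-point iteration. Their *interior-point bound* $\tau$ is the largest perturbation for which a certain Newton step restores feasibility. In [16] they compared it with a *symmetrized bound* $\lambda^*$, defined by a box around an optimal solution near the iterate. For right-hand side perturbations and iterates in the wide neighborhood, they showed that $\tau$ tends to $\lambda^*$ if the primal optimal solution is unique. Otherwise, their Theorem 5.2 states that, when $\lambda^*>0$,

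$$
\frac{\tau}{\lambda^*}\ \ge\ \frac{\sqrt\gamma}{\sqrt{(n-(n-1)\gamma)k}+O(\mu)}, \tag{1.1}
$$

where $n\mu$ is the duality gap. Yıldırım [14] obtained convergence results for semidefinite programs under nondegeneracy assumptions, and Holder, Sturm and Zhang [5] studied how the analytic center of the optimal set responds to perturbations. We know of no improvement of (1.1).

This leaves three questions. Is the constant in (1.1) right? How does $\tau$ compare with the radius $\lambda^s$ of the largest symmetric open interval on which the partition persists, which can exceed $\lambda^*$? And can a better choice of iterate help? Under the feasibility assumptions of [16], for directions with $\lambda^s>0$ and as $\mu\to0$, we give the following answers.

1. The right-hand side of (1.1) can be raised to $2/(1+\sqrt K)$, where $K=k+n(1-\gamma)/\gamma$. For fixed $\gamma<1$ and $k$ proportional to $n$, this improves the order from $1/n$ to $1/\sqrt n$. If $k\ge3$, the constant is attained whenever $\gamma\le n/(n+1)$, and for no $\gamma$ can it be raised above $2/(1+\sqrt{K-1})$.
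2. For all $3\le k\le n$ and all $\gamma$, the worst case of $\tau/\lambda^s$ is exactly $1/G(K)$. The function $G$ is given in (4.3) and satisfies $G(K)=\kappa K+O(1)$ with $\kappa=0.5539\ldots$.
3. On two weighted paths, $\tau/\lambda^s$ has lower bounds arbitrarily close to $1/(r-1)$ (for $r\ge2$) and $1/(2d+1)$, respectively. The paths depend on neither the direction nor knowledge of the partition. Each constant is the best possible function of its parameter among all rules that update an optimal solution affinely.

The weighted paths are not our idea. They are variants of the Lewis-weight path of Lee and Sidford [9], in the primal-dual form of van den Brand, Lee, Sidford and Song [4]. Those paths were designed to reduce iteration counts and are rooted in John's ellipsoid [7]. Our contribution is the sensitivity guarantee they provide and its optimality. Affine rules are standard in robust optimization [2], where their worst-case cost has been studied [3].

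Section 2 fixes notation and recalls what we need from [16]. Section 3 reduces the analysis to a projection associated with the optimal face. The wide neighborhood is treated in Section 4 and the weighted neighborhoods in Section 5. Section 6 gives an example and Section 7 some closing remarks.

**2. Preliminaries.** We work with the pair

$$
\min\{c^Tx: Ax=b,\ x\ge0\}\quad\text{(P)},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}\quad\text{(D)},
$$

where $A\in\mathbb R^{m\times n}$ has columns $a_j$. Two assumptions are in force throughout.

ASSUMPTION 2.1. *The rank of $A$ is $m$, and $m<n$.*

ASSUMPTION 2.2. *There is a strictly feasible point, that is, a feasible $(x,y,s)$ with $x>0$ and $s>0$.*

Let $(\mathcal B,\mathcal N)$ be the optimal partition: $j\in\mathcal B$ if $x_j>0$ in some optimal solution of (P), and $j\in\mathcal N$ otherwise. The corresponding column submatrices of $A$ are $B$ and $N$. We put

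$$
k=|\mathcal B|,\qquad r=\operatorname{rank}B,\qquad d=k-r.
$$

The primal and dual optimal sets have dimensions $d$ and $m-r$ [16, Proposition 2.1].

We write $e$ for the vector of ones, $e_i$ for a unit vector, and $X,S,W$ for the diagonal matrices of $x,s,w$. Absolute values of vectors are taken componentwise. If $(x,y,s)$ is strictly feasible and $y^*$ is dual optimal, then

$$
0<s_B=B^T(y^*-y). \tag{2.1}
$$

In particular, every set of the form $\{\bar x\ge0:B\bar x=b'\}$ is compact.

**2.1. Partition and Symmetrized Bounds.** Replace $b$ by $b+t\Delta b$, where $\Delta b\ne0$. The optimal partition bounds $\lambda^-\le0\le\lambda^+$ are the endpoints of the interval of those $t$ for which $b+t\Delta b\in B\mathbb R^k_+$ [1, 6]. The *two-sided partition range* is $\lambda^s=\min\{|\lambda^-|,\lambda^+\}$.

For $\bar x\in\mathbb R^k_+$ and $b'\in B\mathbb R^k_+$, define

$$
\lambda(\bar x)=\max\{\lambda: Bu=\lambda\Delta b,\ |u|\le\bar x\},\qquad
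\Lambda(b')=\max\{\lambda(\bar x):B\bar x=b',\ \bar x\ge0\}.
$$

When $\bar x$ is the $\mathcal B$-part of an optimal solution, $\lambda(\bar x)$ is the symmetrized bound (SA1) of [16]. Nonnegative vectors $x^\pm$ with $Bx^\pm=b\pm\lambda\Delta b$ correspond to pairs $(\bar x,u)$ through $x^\pm=\bar x\pm u$. Hence

$$
\lambda^s=\Lambda(b). \tag{2.2}
$$

Call $\Delta b$ *admissible* if it is nonzero and lies in the range of $B$. For any other nonzero direction, $\lambda^s=0$, and [16] shows that the interior-point bound tends to zero in the wide neighborhood. Only admissible directions therefore need attention.

**2.2. The Interior-Point Bound.** Let $(x,y,s)$ be strictly feasible, and put $\mu=x^Ts/n$, $w=XSe$ and $D^2=XS^{-1}$. Consider the Newton step for the perturbed problem that targets the current products $w$. By [16, Proposition 2.2], the full step is feasible exactly when $|t|\le\tau$, where

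$$
\tau=1/\|\zeta\|_\infty,\qquad \zeta=S^{-1}A^T(AD^2A^T)^{-1}\Delta b. \tag{2.3}
$$

For $\gamma\in(0,1]$, the wide neighborhood $\mathcal N_{-\infty}(\gamma)$ consists of the strictly feasible points with $w\ge\gamma\mu e$.

Estimates involving $O(\mu)$ are asserted for sufficiently small $\mu$. Their constants may depend on the LP and on the parameters of the neighborhood, but not on the iterate or on $\Delta b$. We use the following facts from [16, Propositions 2.4 and 2.6].

PROPOSITION 2.1. *For each $(x,y,s)\in\mathcal N_{-\infty}(\gamma)$ there is a strictly complementary optimal solution $(x^*,y^*,s^*)=(x,y,s)+O(\mu)$. Moreover, $x_N=O(\mu)$, $s_B=O(\mu)$, and the components of $x_B$ are bounded away from zero.* □

As in [16], we set $\lambda^*=\lambda(x_B^*)$. By (2.2), $\lambda^*\le\lambda^s$.

Let $\langle u,v\rangle_w=u^TWv$, with norm $\|\cdot\|_w$. Call $R$ a *$w$-projection* if it is an orthogonal projection for this inner product, that is, if $R^2=R$ and $WR$ is symmetric. Then $RW^{-1}=RW^{-1}R^T$ is symmetric positive semidefinite, so

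$$
\sum_j\frac{R_{ij}^2}{w_j}=\frac{R_{ii}}{w_i},\qquad |R_{ij}|\le w_j\max_l\frac{R_{ll}}{w_l}. \tag{2.4}
$$

The matrix $\Pi=S^{-1}A^T(AD^2A^T)^{-1}AX$ is the $w$-projection whose kernel is the null space of $AX$. It satisfies $\Pi z=\zeta$ whenever $AXz=\Delta b$. Its diagonal entries

$$
\sigma_j=(x_j/s_j)\,a_j^T(AD^2A^T)^{-1}a_j
$$

are the *leverage scores* of $DA^T$. They lie in $[0,1]$ and sum to $m$. This already gives a comparison that holds at every duality gap.

PROPOSITION 2.2. *At every strictly feasible point and for every $\Delta b\neq0$,*

$$
\lambda^s\le\tau\, x^Ts\,\max_j(\sigma_j/w_j).
$$

*In particular, $\tau\ge(\gamma/n)\lambda^s$ throughout $\mathcal N_{-\infty}(\gamma)$.*

*Proof.* Take $\bar x$ and $u$ attaining (2.2) and extend them by zeros to $\mathbb R^n$. Then $\lambda^s\zeta=\Pi X^{-1}u$, so (2.4) gives $\lambda^s|\zeta_i|\le s^T\bar x\,\max_j(\sigma_j/w_j)$. Since $\bar x$ is optimal, $s^T\bar x=c^T\bar x-b^Ty\le x^Ts$. □

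**2.3. Equivalence.** Let the rows of $Z$ form a basis for the null space of $A$, and let $A\hat x=b$. Then (D) is equivalent to the standard-form problem

$$
\min\{\hat x^Ts:Zs=Zc,\ s\ge0\},
$$

and a cost direction $\Delta c$ becomes the right-hand side direction $Z\Delta c$. By [16, Section 3], this reformulation preserves the interior-point bound and the constraints on the slack displacement that define the partition and symmetrized bounds. We keep the symbols $\tau,\lambda^*,\lambda^s$ for cost perturbations.

The direction $Z\Delta c$ is admissible exactly when $\Delta c_B\in\operatorname{range}B^T$ and $\Delta c\notin\operatorname{range}A^T$. We then call $\Delta c$ admissible. The reformulation exchanges $x$ with $s$ and replaces $(k,r,d)$ by

$$
(k',r',d')=(n-k,\ n-k-m+r,\ m-r). \tag{2.5}
$$

It also replaces $\sigma_j$ by $1-\sigma_j$, because the ranges of $DA^T$ and $D^{-1}Z^T$ are orthogonal complements.

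**3. Reduction to the Optimal Face.** Fix $(x,y,s)\in\mathcal N_{-\infty}(\gamma)$ and suppose $k\ge1$. For vectors in $\mathbb R^k$, the symbols $w$ and $W$ refer to the weights indexed by $\mathcal B$, and sums run over $\mathcal B$. Put $\omega=\sum_{j\in\mathcal B}w_j$.

Let $P$ be the $w$-projection of $\mathbb R^k$ whose kernel is the null space of $BX_B$. Its range is that of $S_B^{-1}B^T$, so it has rank $r$. By (2.1), $Pe=e$. Define

$$
V=\{v\ge0:Pv=e\}=\{v\ge0:BX_Bv=Bx_B\},
$$

$$
\rho_1=\max_i\sum_j|P_{ij}|,\qquad \rho_2=\max_{v\in V}\max_i\sum_j|P_{ij}|v_j .
$$

We will see that $\rho_1$ controls $\tau/\lambda^*$ and that $\rho_2$ controls $\tau/\lambda^s$.

LEMMA 3.1. *For $z\in\mathbb R^k$,*

$$
\|\Pi(z,0)-(Pz,0)\|_\infty=O(\mu)\|Pz\|_\infty .
$$

*In particular, $\sigma_j=P_{jj}+O(\mu)$ for $j\in\mathcal B$.*

*Proof.* Let $h=\Pi(z,0)-(Pz,0)$. Then $AXh=0$, so $h$ is $w$-orthogonal to $\Pi(z,0)$. Let $p$ be the least-norm solution of $B^Tp=S_BPz$. Since $s_B=O(\mu)$, we have $\|p\|=O(\mu)\|Pz\|$. Therefore

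$$
\gamma\mu\|h\|^2\le\|h\|_w^2=-\langle(Pz,0),h\rangle_w=-p^TBX_Bh_B=p^TNX_Nh_N=O(\mu^2)\|Pz\|\,\|h\|,
$$

which proves the first claim. For the second, take $z=e_j$. Here $\|Pe_j\|=O(1)$, because $\|Pe_j\|_w\le\|e_j\|_w$ and all the weights lie in $[\gamma\mu,n\mu]$. □

PROPOSITION 3.2. *For every admissible $\Delta b$,*

$$
(1-O(\mu))\max\Big\{\frac{\lambda^*}{\rho_1},\frac{\lambda^s}{\rho_2}\Big\}\le\tau\le(1+O(\mu))\lambda^*\le(1+O(\mu))\lambda^s .
$$

*Proof.* Suppose that $x'\ge\xi x''\ge0$ with $\xi>0$. Clearly $\lambda(x')\ge\xi\lambda(x'')$. We also have $\Lambda(Bx')\ge\xi\Lambda(Bx'')$. Indeed, if $\bar x\ge0$ and $B\bar x=Bx''$, then $\xi\bar x+x'-\xi x''$ dominates $\xi\bar x$ and has image $Bx'$. By Proposition 2.1, $x^*_j/x_j=1+O(\mu)$ on $\mathcal B$. Applying these inequalities in both directions gives

$$
\lambda^*=(1+O(\mu))\lambda(x_B),\qquad\lambda^s=(1+O(\mu))\Lambda(Bx_B). \tag{3.1}
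$$

All solutions of $BX_Bz=\Delta b$ have the same projection $\zeta^0=Pz$, which is itself a solution. By Lemma 3.1,

$$
\tau=(1+O(\mu))/\|\zeta^0\|_\infty. \tag{3.2}
$$

The vector $u=X_B\zeta^0/\|\zeta^0\|_\infty$ shows that $\lambda(x_B)\ge1/\|\zeta^0\|_\infty$. This proves the upper bounds.

Now let $v\in V$ and let $u$ attain $\lambda(X_Bv)$. Then $\lambda(X_Bv)\zeta^0=PX_B^{-1}u$ and $|X_B^{-1}u|\le v$, so

$$
\lambda(X_Bv)\|\zeta^0\|_\infty\le\max_i\sum_j|P_{ij}|v_j .
$$

Taking $v=e$ gives $\lambda(x_B)\|\zeta^0\|_\infty\le\rho_1$. Maximizing over $V$ gives $\Lambda(Bx_B)\|\zeta^0\|_\infty\le\rho_2$. The lower bounds follow from (3.1) and (3.2). □

If $d=0$ then $P=I$, and if $r=1$ then $P=ew^T/\omega$. In both cases $\rho_1=\rho_2=1$, so $\tau/\lambda^*$ and $\tau/\lambda^s$ are $1+O(\mu)$. This covers $k\le2$, and the case $d=0$ recovers [16, Theorem 4.3].

To estimate $\rho_1$ and $\rho_2$ in general, fix a row $i$ and write $P_{ij}=w_jq_j$. From $Pe=e$ and (2.4),

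$$
\sum_jw_jq_j=1,\qquad\sum_jw_jq_j^2=q_i. \tag{3.3}
$$

For $v\in V$ we have $\langle e,v\rangle_w=\langle Pe,v\rangle_w=\langle e,Pv\rangle_w=\omega$. Thus

$$
\sum_jw_jv_j=\omega,\qquad\sum_jw_jv_jq_j=1. \tag{3.4}
$$

The next lemma is an instance of the Edmundson–Madansky inequality [11].

LEMMA 3.3. *If $\alpha>0$, $\beta\ge0$ and $-\beta\le q_j\le\alpha$ for all $j$, then every $v\in V$ satisfies*

$$
\sum_j|P_{ij}|v_j\le1+\frac{2\beta(\omega\alpha-1)}{\alpha+\beta}.
$$

*Proof.* The inequality $|\xi|\le\xi+2\beta(\alpha-\xi)/(\alpha+\beta)$ is an equality at $\xi=-\beta$ and at $\xi=\alpha$. By convexity it holds between them. Put $\xi=q_j$, multiply by $w_jv_j$, sum, and use (3.4). □

Multiplying $w$ by a positive scalar leaves $P$, $V$, $\rho_1$ and $\rho_2$ unchanged. We may therefore use (3.3), (3.4) and Lemma 3.3 with any normalization of the weights.

**4. Wide Neighborhood.** In this section we derive the guarantees for $\mathcal N_{-\infty}(\gamma)$ and then construct LPs that attain them.

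**4.1. Perturbations of $b$.** Let $k\ge3$, and divide the weights by $\gamma\mu$. All $n$ weights are now at least 1, and their sum is $n/\gamma$. Hence

$$
w_j\ge1,\qquad\omega\le K:=\frac n\gamma-(n-k)=k+\frac{n(1-\gamma)}\gamma. \tag{4.1}
$$

We begin with $\rho_1$, using the familiar fact that an orthogonal projection of a vector lies on the sphere having that vector as a diameter. Explicitly, (3.3) gives $\|q-e_i/(2w_i)\|_w^2=1/(4w_i)$. The triangle and Cauchy–Schwarz inequalities yield

$$
\sum_j|P_{ij}|=\sum_jw_j|q_j|\le\frac12+\frac12\sqrt{\frac\omega{w_i}}\le\frac{1+\sqrt K}2. \tag{4.2}
$$

For $\rho_2$, define

$$
G(K)=\max\Big\{1+\frac{2\beta(K\alpha-1)}{\alpha+\beta}\ :\ \beta\ge0,\ \ \alpha^2+\beta^2+\frac{(1-\alpha+\beta)^2}{K-2}\le\alpha\Big\}. \tag{4.3}
$$

By Cauchy–Schwarz, the left side of the last constraint is at least $1/K$, so $\alpha\ge1/K$. The feasible set is compact and contains $(1,0)$. Thus the maximum exists and is at least 1.

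If $q\ge0$, then $\sum_j|P_{ij}|v_j=1$ for all $v\in V$. Otherwise, let $\alpha=\max_jq_j>0$ and $-\beta=\min_jq_j<0$. Remove one unit of weight from an index attaining the maximum, and one from an index attaining the minimum. The remaining weights are nonnegative, their total is at most $K-2$, and their inner product with $q$ is $1-\alpha+\beta$. By Cauchy–Schwarz and (3.3),

$$
\alpha^2+\beta^2+\frac{(1-\alpha+\beta)^2}{K-2}\le\sum_jw_jq_j^2=q_i\le\alpha .
$$

So $(\alpha,\beta)$ is feasible in (4.3), and Lemma 3.3 gives $\rho_2\le G(K)$.

To find the size of $G$, write $\beta=\xi\alpha$. Feasibility implies $\alpha\le1/(1+\xi^2)$, whence

$$
G(K)\le\kappa K+1,\qquad\kappa:=\max_{\xi\ge0}\frac{2\xi}{(1+\xi)(1+\xi^2)}=0.5539\ldots. \tag{4.4}
$$

The maximizer is the root $\xi=0.657\ldots$ of $2\xi^3+\xi^2=1$. For this $\xi$, take $\alpha=(1-2/K)/(1+\xi^2)$ and $\beta=\xi\alpha$. Then $0\le1-\alpha+\beta\le1$, and $\alpha-\alpha^2-\beta^2=2\alpha/K\ge1/(K-2)$ for large $K$. This point is therefore feasible, and $G(K)=\kappa K+O(1)$ as $K\to\infty$.

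Together with Proposition 3.2, these estimates establish our first main result.

THEOREM 4.1. *Let $k\ge3$, let $(x,y,s)\in\mathcal N_{-\infty}(\gamma)$, and let $\Delta b$ be admissible. With $K$ and $G$ given by (4.1) and (4.3),*

$$
\frac2{1+\sqrt K}-O(\mu)\le\frac\tau{\lambda^*}\le1+O(\mu),\qquad
\frac1{G(K)}-O(\mu)\le\frac\tau{\lambda^s}\le1+O(\mu).
$$

*If instead $k\le2$, both ratios are $1+O(\mu)$.* □

The limiting constant in (1.1) is $1/\sqrt{k+kn(1-\gamma)/\gamma}$. It is at most $1/\sqrt K$, and hence strictly smaller than the new one. Section 2.3 transfers the theorem to the cost vector.

COROLLARY 4.2. *Theorem 4.1 holds for admissible cost directions $\Delta c$, with $k$ replaced by $n-k$ throughout.* □

**4.2. Sharpness.** Fix $3\le k\le n$ and $\gamma\in(0,1]$. Suppose we are given $w\in\mathbb R^k$ with $w\ge e$ and $e^Tw=K$, together with a nonconstant vector $q$ satisfying (3.3) for $i=1$. Define an LP with two constraints by

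$$
B=\begin{bmatrix}w^T\\(Wq)^T\end{bmatrix},\qquad b=Be=\begin{bmatrix}K\\1\end{bmatrix},\qquad N=be^T,\qquad c_B=0,\qquad c_N=e .
$$

The matrix $B$ has rank 2. The point $(e,0)$ is optimal, and every optimal solution has $x_N=0$, so the partition is as the notation indicates. For $\xi>0$, put

$$
y=(-\xi,0),\quad s_B=\xi w,\quad s_N=(1+\xi K)e,\quad x_B=\frac{1+\xi K}{1+\xi n/\gamma}\,e,\quad x_N=\frac{\xi}{1+\xi n/\gamma}\,e .
$$

Since $K+n-k=n/\gamma$, this point is strictly feasible and $XSe=\gamma\mu\,(w,e)$. It thus lies in $\mathcal N_{-\infty}(\gamma)$, and $\mu=\Theta(\xi)$ as $\xi\to0$.

The range of $P$ is spanned by $e$ and $q$. By (3.3), $e_1/w_1-q$ is $w$-orthogonal to both. Hence $P(e_1/w_1)=q$, and $(Pu)_1=\langle q,u\rangle_w$ for every $u$. If $\langle q,u\rangle_w>0$, the direction $\Delta b=Bu$ is admissible, and (3.2) gives

$$
\tau\le(1+O(\mu))/\langle q,u\rangle_w. \tag{4.5}
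$$

It remains to choose $w$, $q$ and $u$.

*The partition range.* Let $(\alpha,\beta)$ be optimal in (4.3). The objective is nondecreasing in $\beta$, so we may assume that the quadratic constraint is tight. Take $w_1=w_2=1$, $q_1=\alpha$, $q_2=-\beta$, and

$$
w_j=\frac{K-2}{k-2},\qquad q_j=\frac{1-\alpha+\beta}{K-2}\qquad(j\ge3).
$$

Then $q$ is nonconstant and (3.3) holds. The vector

$$
v=(\alpha+\beta)^{-1}(1+K\beta,\ K\alpha-1,\ 0,\dots,0)
$$

is nonnegative and satisfies $Bv=b$. For $u=(v_1,-v_2,0,\dots,0)$, (2.2) gives $\lambda^s\ge1$, while $\langle q,u\rangle_w=1+2\beta v_2=G(K)$. Thus $\tau/\lambda^s\le1/G(K)+O(\mu)$.

*The symmetrized bound.* Let $w_1=1$, and let $u\in\{\pm1\}^k$ have $u_1=1$ and $u\ne e$. Put

$$
\bar u=w^Tu/K,\qquad f=e_1-e/K,\qquad g=u-\bar ue .
$$

Both $f$ and $g$ are $w$-orthogonal to $e$, and

$$
\|f\|_w^2=1-1/K,\qquad\|g\|_w^2=K(1-\bar u^2),\qquad\langle f,g\rangle_w=1-\bar u>0 .
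$$

Let $q'=\frac12(f+\|f\|_w\,g/\|g\|_w)$ and $q=e/K+q'$. Then $q'\ne0$ and $\|q'\|_w^2=\langle f,q'\rangle_w=q'_1$. So $q$ is nonconstant and satisfies (3.3), and

$$
\langle q,u\rangle_w=\tfrac12\Big(1+\bar u+\sqrt{(K-1)(1-\bar u^2)}\Big). \tag{4.6}
$$

Since $x_B^*=e+O(\mu)$, we have $\lambda^*\ge1-O(\mu)$. By (4.5), the ratio $\tau/\lambda^*$ is asymptotically at most the reciprocal of (4.6).

The value (4.6) equals $(1+\sqrt K)/2$ when $\bar u=1/\sqrt K$. This requires the indices $2,\dots,k$ with positive and negative signs to carry total weights

$$
\omega_+=\frac{K+\sqrt K}2-1,\qquad\omega_-=\frac{K-\sqrt K}2 .
$$

It suffices to find integers $1\le k_\pm\le\omega_\pm$ with $k_++k_-=k-1$, and to divide $\omega_\pm$ equally among $k_\pm$ indices. There are two cases in which we can do so.

- If $\gamma\le n/(n+1)$, then $K\ge k+1\ge4$. Thus $\omega_\pm\ge1$ and $\lfloor\omega_+\rfloor+\lfloor\omega_-\rfloor>K-3\ge k-2$, so the integers exist.
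- If $\gamma=1$ and $k$ is a perfect square, we take $k_\pm=\omega_\pm$.

In all remaining cases $K<k+1$. Give each index $j\ge2$ the weight $(K-1)/(k-1)<3/2$, and choose the signs so that $k_+-k_-\in\{0,1\}$. Then $0<K\bar u<5/2<2\sqrt{K-1}$. Squaring shows that (4.6) is at least $(1+\sqrt{K-1})/2$ for such $\bar u$.

Combining these constructions with Theorem 4.1, we obtain the following result.

THEOREM 4.3. *Let $3\le k\le n$ and $\gamma\in(0,1]$. For each statement below, there are an LP with these values of $k$ and $n$ and with $m=2$, an admissible direction, and points of $\mathcal N_{-\infty}(\gamma)$ with $\mu\to0$ for which it holds.*

(a) $\tau/\lambda^s\to1/G(K)$.

(b) $\tau/\lambda^*\to2/(1+\sqrt K)$, *provided that $\gamma\le n/(n+1)$, or that $\gamma=1$ and $k$ is a perfect square.*

(c) $\limsup\tau/\lambda^*\le2/(1+\sqrt{K-1})$. □

**5. Weighted Neighborhoods.** The examples above have only two constraints, yet their ratios deteriorate as $k$ grows. We now keep the formula (2.3) and change the point at which it is evaluated.

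For $\eta\in(0,1]$ and $\epsilon>0$, let $\mathcal L_D(\eta,\epsilon)$ consist of the strictly feasible points for which some $\nu>0$ satisfies

$$
\eta(\sigma_j+\epsilon)\le x_js_j/\nu\le\sigma_j+\epsilon,\qquad j=1,\dots,n. \tag{5.1}
$$

Define $\mathcal L_P(\eta,\epsilon)$ in the same way, with $1-\sigma_j$ in place of $\sigma_j$. Both sets lie in $\mathcal N_{-\infty}(\eta\epsilon/(1+\epsilon))$, so Section 3 applies to them.

Condition (5.1) is modeled on the centrality condition of [4], which uses $\epsilon=m/n$ and a slightly different scaling in the leverage scores. We first check that both sets contain points with arbitrarily small duality gap. The proof uses the standard logarithmic barrier for ellipsoids inscribed in a polyhedron; see [13].

PROPOSITION 5.1. *For all $\epsilon,\nu>0$ there is a strictly feasible point with $x_js_j=\nu(\sigma_j+\epsilon)$ for all $j$. There is also one with $x_js_j=\nu(1-\sigma_j+\epsilon)$ for all $j$.*

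*Proof.* Write $s=c-A^Ty$. Consider the pairs $(y,H)$ with $H$ symmetric positive definite and $s_j>\|Ha_j\|$ for all $j$. They form a nonempty open set. On it, put $\delta_j=s_j^2-\|Ha_j\|^2$ and

$$
\Phi(y,H)=-\frac{b^Ty}\nu-\log\det H-\frac\epsilon2\sum_{j=1}^n\log\delta_j .
$$

If $\hat x>0$ is feasible, then $-b^Ty=\hat x^Ts-c^T\hat x$. Since the $a_j$ span $\mathbb R^m$, $\|H\|$ is at most a constant multiple of $\|s\|$. Thus

$$
\Phi\ge C_1\|s\|-(m+n\epsilon)\log\|s\|-C_2
$$

for constants $C_1>0$ and $C_2$. It follows that $s$, $y$ and $H$ are bounded on each sublevel set. As $\Phi$ tends to $+\infty$ at every boundary point of its domain, it has a minimizer.

At a minimizer, set $x_j=\nu\epsilon s_j/\delta_j>0$. Stationarity in $y$ says that $Ax=b$. Stationarity in $H$ says that

$$
HM+MH=2H^{-1},\qquad\text{where }M=\epsilon\sum_{j=1}^n\frac{a_ja_j^T}{\delta_j}=\frac{AD^2A^T}\nu .
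$$

Diagonalizing $H$ shows that $M=H^{-2}$. Hence $\sigma_j=\epsilon\|Ha_j\|^2/\delta_j$, and

$$
x_js_j=\nu\epsilon s_j^2/\delta_j=\nu(\sigma_j+\epsilon).
$$

The second assertion is the first one applied to the reformulation in Section 2.3. □

**5.1. Perturbations of $b$.** In the notation of Section 3, define

$$
\theta=\omega\max_j\frac{P_{jj}}{w_j},\qquad\theta'=\omega\max_j\frac{1-P_{jj}}{w_j}.
$$

By (2.4) and Cauchy–Schwarz, every $w$-projection $R$ of $\mathbb R^k$ satisfies $\sum_j|R_{ij}|\le\sqrt{\omega R_{ii}/w_i}$. Applying this to $P$ and to $I-P$ gives

$$
\rho_1\le\sqrt\theta,\qquad\rho_1\le1+\sqrt{\theta'}. \tag{5.2}
$$

This is the classical change-of-density estimate for projection constants; compare [8, 10]. The partition range needs a different argument, which rests on the identity $Pe=e$.

LEMMA 5.2. *We have $\rho_2\le\max\{1,\theta-1\}$ and $\rho_2\le1+2\theta'$.*

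*Proof.* Fix $i$ and $v\in V$. Since $e$ lies in the range of $P$, the matrix $R=P-ew^T/\omega$ is a $w$-projection. It satisfies $R_{jj}/w_j\le(\theta-1)/\omega$. By (2.4), $|q_j-1/\omega|\le(\theta-1)/\omega$, that is,

$$
-(\theta-2)/\omega\le q_j\le\theta/\omega .
$$

If $\theta\le2$, then $q\ge0$ and $\sum_j|P_{ij}|v_j=1$. Otherwise, Lemma 3.3 bounds this sum by

$$
1+\frac{2(\theta-2)(\theta-1)}{2\theta-2}=\theta-1 .
$$

Next let $Q=I-P$. By (2.4) and (3.4), $\sum_j|Q_{ij}|v_j\le\theta'$. Since $v=e+Qv$, we also have $v_i\le1+\theta'$. Therefore

$$
\sum_j|P_{ij}|v_j\le v_i+\sum_j|Q_{ij}|v_j\le1+2\theta'.\qquad\square
$$

Now take a point of $\mathcal L_D(\eta,\epsilon)$ and divide its weights by $\nu$. For small $\mu$, Lemma 3.1 and (5.1) give $w_j\ge\eta P_{jj}$ on $\mathcal B$. Since $P$ has trace $r$, they also give $\omega\le r+k\epsilon+O(\mu)$. Thus

$$
\theta\le(r+k\epsilon)/\eta+O(\mu).
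$$

For a point of $\mathcal L_P(\eta,\epsilon)$, the same argument applies to $I-P$, which has trace $d$. It gives $\theta'\le(d+k\epsilon)/\eta+O(\mu)$. Substituting into (5.2), Lemma 5.2 and Proposition 3.2 proves our second main result.

THEOREM 5.3. *Fix $\eta\in(0,1]$ and $\epsilon>0$, and put $\hat r=(r+k\epsilon)/\eta$ and $\hat d=(d+k\epsilon)/\eta$. Let $\Delta b$ be admissible.*

(a) *At every point of $\mathcal L_D(\eta,\epsilon)$,*

$$
\frac\tau{\lambda^*}\ge\frac1{\sqrt{\hat r}}-O(\mu),\qquad\frac\tau{\lambda^s}\ge\frac1{\max\{1,\hat r-1\}}-O(\mu).
$$

(b) *At every point of $\mathcal L_P(\eta,\epsilon)$,*

$$
\frac\tau{\lambda^*}\ge\frac1{1+\sqrt{\hat d}}-O(\mu),\qquad\frac\tau{\lambda^s}\ge\frac1{2\hat d+1}-O(\mu).
$$

*In both cases the ratios are at most $1+O(\mu)$.* □

COROLLARY 5.4. *Theorem 5.3 holds for admissible cost directions $\Delta c$, with $(k,r,d)$ replaced by the triple in (2.5) and with $\mathcal L_D$ and $\mathcal L_P$ interchanged.* □

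Proposition 5.1 allows us to take $\eta=1$ and $\epsilon$ as small as we please. The limiting guarantees for $\tau/\lambda^s$ then approach $1/\max\{1,r-1\}$ and $1/(2d+1)$. In particular, if the optimal set is a segment, a suitable iterate captures almost a third or more of the two-sided range in every admissible direction, whatever the size of the LP. For gaps that are not small, Proposition 2.2 still gives $\tau\ge\eta\lambda^s/(m+n\epsilon)$ throughout $\mathcal L_D(\eta,\epsilon)$.

**5.2. Sharpness.** An *affine rule* is a pair $(\bar x,L)$, where $\bar x\ge0$, $B\bar x=b$, and $L$ is a linear map with $BL\Delta b=\Delta b$ on the range of $B$. The rule responds to $b+t\Delta b$ with $\bar x+tL\Delta b$. It certifies the two-sided range

$$
\tau_L=\max\{t:\bar x\pm tL\Delta b\ge0\}\le\lambda^s .
$$

The pair may be chosen with full knowledge of the LP, but it must serve all directions. We bound its performance by a trace argument of the kind used for lower bounds on projection constants.

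Fix integers $d\ge1$ and $\ell\ge2$. Divide $n=(d+1)\ell$ variables into $d+1$ groups of size $\ell$. The constraints say that consecutive variables in each group are equal and that $e^Tx=n$. The cost is $c=0$.

The null space of $A$ consists of the vectors that are constant on groups and sum to zero. It has dimension $d$, so the $n-d$ constraints are independent. The choice $x=s=e$ is strictly feasible. Thus $B=A$, $k=n$ and $r=n-d$.

Given an affine rule, let $Q=I-LA$. This is a projection onto the null space of $A$, so its trace is $d$. Its columns are constant on groups, so $Q_{ij}=Q_{jj}$ whenever $i$ and $j$ belong to the same group.

For an index $i$ in the group $J$, let $e_J$ be the indicator vector of $J$ and put

$$
u^i=(d+1)(2e_i-e_J).
$$

The vector $|u^i|=(d+1)e_J$ is an optimal solution, and $Au^i\ne0$. By (2.2), the direction $\Delta b=Au^i$ has $\lambda^s\ge1$. On the other hand,

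$$
(LAu^i)_i=(d+1)\Big(1-2Q_{ii}+\sum_{j\in J}Q_{jj}\Big).
$$

Summing over $i$, we get

$$
\sum_i(LAu^i)_i=(d+1)(n-2d+\ell d)=\rho\sum_i\bar x_i>0,\qquad\rho:=2d+1-\frac{2d}\ell .
$$

Some index $i$ therefore has $(LAu^i)_i>0$ and $(LAu^i)_i\ge\rho\bar x_i$. For the corresponding direction, $\tau_L\le1/\rho$. This proves the following theorem.

THEOREM 5.5. *For all integers $d\ge1$ and $\ell\ge2$ there is an LP satisfying Assumptions 2.1 and 2.2, with $k=(d+1)\ell$ and $r=k-d$, on which every affine rule has an admissible direction with*

$$
\frac{\tau_L}{\lambda^s}\le\frac1{2d+1-2d/\ell}.\qquad\square
$$

Every feasible $x$ is optimal in these LPs. The interior-point bound at any strictly feasible point is therefore exactly the range of the affine rule $\bar x=x$, $L=D^2A^T(AD^2A^T)^{-1}$. So the theorem applies to every choice of iterate.

Letting $\ell\to\infty$ shows that $1/(2d+1)$ cannot be improved for any $d\ge1$. For $\ell=2$ the denominator is $d+1=r-1$, so $1/(r-1)$ cannot be improved for any $r\ge3$. For $d=0$ or $r\le2$ the limiting guarantee is already 1.

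When $\ell=2$ the denominator also equals $k/2$. The ordinary central path loses a factor of at most $\kappa k+1$ by (4.4). As a function of $k$ alone, its worst-case loss for large $k$ is thus within 11 percent of the smallest that affine rules can achieve.

**6. An Example.** Take $c=0$ and the constraints

$$
x_1+x_2+x_3+x_4=4,\qquad x_1-x_4=0,\qquad x\ge0,
$$

with $\Delta b=(2,2)^T$. The perturbed problem is feasible exactly when $|2t|\le4+2t$, so $\lambda^s=1$.

Consider the strictly feasible points with $s$ a positive multiple of $e$ and $x=(2-\xi,\xi,\xi,2-\xi)$, where $0<\xi<2$. Direct calculation gives

$$
\zeta=\frac12e+\frac{e_1-e_4}{2-\xi},\qquad\sigma_1=\sigma_4=1-\frac\xi4,\qquad\sigma_2=\sigma_3=\frac\xi4 .
$$

The central path has $\xi=1$. There, with $x^*=e$, we find $\lambda^*=1$ and $\tau=2/3$. This is exactly the constant $2/(1+\sqrt4)$ of Theorem 4.1, whereas (1.1) guarantees $1/2$.

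The choice $\xi=4\epsilon/(1+4\epsilon)$ gives a point of $\mathcal L_D(1,\epsilon)$. At that point $\tau=(1+2\epsilon)/(1+3\epsilon)$. This tends to $\lambda^s$ as $\epsilon\to0$, in agreement with Theorem 5.3 for $r=2$.

**7. Conclusion.** For strictly feasible LPs and admissible directions, we have determined the asymptotic worst-case ratio of the interior-point bound to the two-sided partition range in the wide neighborhood. We have also improved the ratio to the symmetrized bound given in [16]. For $k\ge3$, the improved constant is exact when $\gamma\le n/(n+1)$, and when $\gamma=1$ and $k$ is a square. In the other cases with $k\ge3$, we have only located the best constant between $2/(1+\sqrt K)$ and $2/(1+\sqrt{K-1})$.

At leverage-weighted iterates, the same formula has guarantees governed by the rank $r$ or by the dimension $d$. Relative to the partition range, the limiting constants are optimal among affine rules in each parameter separately. We have not determined the best constant as a joint function of $r$ and $d$. Evaluating the bound at such an iterate costs no more than at a central one, but the cost of reaching the iterate has not been analyzed here.
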